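# Caches in Place of Coded Servers: Optimal Robust, Private and Secure Retrieval at Near-Minimum Memory for Large Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies cache-aided scalar linear function retrieval from $H$ servers that store an $(H,L)$ Maximum Distance Separable (MDS) coded library of $N$ files, when each of the $K$ users must remain able to decode from any $T<L$ servers. This takes a cache of at least $N(1-T/L)$ files, and a cache of exactly that size is independent of the content of any $T$ servers. We ask how much multicast gain such caches can provide when each user reaches $J$ servers, where $T\le J\le L$. A single placement is shown to achieve the load
$$\frac HL\sum_{k=1}^{K}\Big(\frac TJ\Big)^k$$
for every $J$. Content security and demand privacy, against users and servers, cost extra memory that does not depend on $N$. When the queries do not depend on the library and the extra memory is $o(N)$, this load is proved to be optimal as $N\to\infty$. The converse has no multiplicative gap and covers nonlinear and cross-file placements. Thus, in this regime, letting caches replace servers costs exactly as much as decentralizing an uncoded placement. The results extend to unequal thresholds. A rateless delivery that does not know $J>T$ loses only a factor $1/(1-(T/J)^K)$.

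## I. Introduction

In the coded caching scheme of Maddah-Ali and Niesen (MAN) [1], users store parts of the files, so that one coded packet can serve several users. Yan and Tuninetti [2] brought this technique to $H$ servers storing an $(H,L)$ MDS coded library. In their Robust, Secure and Private Linear Function Retrieval (RSP-LFR) system, every user decodes a linear combination of the files from any $L$ servers.

In that system the storage code provides all the robustness. A user that reaches only $L-1$ servers cannot in general decode, even if it has cached most of the library. It could have decoded by caching additional parities of the storage code. Such parities, however, are independent of whatever a single server sends, so they seem useless for cancelling interference. This paper asks the following question.

*Can one cache both replace missing servers and create multicast opportunities, and at what load?*

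**Multicast Gain.** For $N\ge K$, the MAN load is optimal under uncoded placement [3], [4], and within a factor $2.00884$ of optimal under arbitrary placement [5]. If the users independently cache a random fraction $\mu$ of each file, the load is $\sum_{k=1}^K(1-\mu)^k$ [6]. This *decentralized* load was extended to unequal caches in [7]. Linear function demands were introduced in [8].

**Security and Privacy.** Cached keys protect the files from a wiretapper [9] and the demands from colluding users [10], and the two kinds of key can be superposed [11]. In [2], superposed keys turn any Placement Delivery Array (PDA) [12] into an RSP-LFR scheme. The converse in [2] merges $L$ servers into one, and therefore inherits the gaps of the single-server bounds.

**Caching with Coded Servers.** Coded delivery from coded servers was also studied in [13], [14]. Functional caching [15] stores extra parities of the storage code in a cache, without multicasting. The closest result is due to Mital, Gündüz and Ling [14, Sec. IV-A]. When a cache and the reachable servers together hold just one copy of the library, their load is $K(1-\mu)$, which has no multicast gain. There, the number of reachable servers is known at placement time.

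**Interference Alignment in Storage.** Our construction borrows from regenerating codes [16], [17] the idea of giving each node its own coordinate of the packet index. Such codes were used to construct single-server caching schemes in [18]. Downloading less from each server when more of them respond is the principle of communication-efficient secret sharing [19].

### A. Contributions and Paper Organization

We call a placement *resilient* if it allows decoding from any $T$ servers, at whatever load. Throughout, queries do not depend on the library. For equal thresholds, our contributions are the following.

1. We construct one resilient placement that achieves the load $\frac HL\sum_{k=1}^K(T/J)^k$ for every $J\in[T:L]$. For $J>T$ this load is bounded in $K$. The memory exceeds the minimum only by the keys, whose size does not depend on $N$.
2. We prove that, as $N\to\infty$, no resilient placement with memory within $o(N)$ of the minimum does better. The proof uses the fact that the servers encode separately. The reduction to one server in [2] cannot give this bound.
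3. At minimum memory, with $N\ge K$ and only correctness required, the load is within a factor $1.3$ of optimal. It is exactly optimal among placements that encode the files separately.
4. We give a rateless delivery in which the servers need not know $J$.

Section II defines the problem. Section III introduces line parities and gives an example. Section IV states the main results, which are proved in Sections V–VII. Section VIII gives numerical results, and Section IX concludes.

### B. Notation Convention

We write $[m:n]=\{m,\dots,n\}$, $[n]=[1:n]$ and $X_{\mathcal A}=(X_i:i\in\mathcal A)$. Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$. They are measured in units of one subfile, that is, $B/L$ symbols of $\mathbb F_q$.

## II. System Model

Let $N\ge2$ and $2\le L\le H$. The files $W_1,\dots,W_N$ are independent and uniform over $\mathbb F_q^B$. Each file $W_n$ consists of $L$ subfiles. A given linear MDS code, with generator columns $\mathbf g_1,\dots,\mathbf g_H\in\mathbb F_q^L$, encodes them into $\overline W_{n,1},\dots,\overline W_{n,H}$. Server $h$ stores $C_h=\overline W_{[N],h}$. Any $L$ of the $C_h$ are independent and uniform. For $\mathbf d\in\mathbb F_q^N$, let $W_{\mathbf d}=\sum_n d_nW_n$.

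**Placement Phase.** The servers share a random variable $V$, and user $k\in[K]$ has private randomness $P_k$. Both take finitely many values. User $k$ caches a function $Z_k$ of $(P_k,V,W_{[N]})$ consisting of at most $M_kB$ symbols.

**Delivery Phase.** A threshold vector $\mathbf J=(J_1,\dots,J_K)\in[L]^K$ is announced, and user $k$ demands $W_{\mathbf d_k}$. The demands, the files, the $P_k$ and $V$ are mutually independent. User $k$ sends server $h$ a query $Q_{k,h}$ that is a function of $(\mathbf d_k,P_k)$. Any randomness used in it must be kept in the cache.

Server $h$ broadcasts a function $X_h$ of $(V,Q_{[K],h},C_h)$ consisting of at most $R_hB$ symbols. The load is $R=\sum_hR_h$. A *$\mathbf J$-delivery* satisfies the following conditions, the first of them for all demands:

$$\begin{aligned}
&\text{[Robust Correctness]} && \mathsf H(W_{\mathbf d_k}\mid X_{\mathcal J},\mathbf d_k,Z_k)=0,\quad \forall k,\ \mathcal J\subseteq[H],\ |\mathcal J|=J_k;\\
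&\text{[Security]} && \mathsf I(W_{[N]};X_{[H]})=0;\\
&\text{[User-side Privacy]} && \mathsf I(\mathbf d_{[K]\setminus\mathcal S};Z_{\mathcal S},X_{[H]},\mathbf d_{\mathcal S}\mid W_{[N]})=0,\quad\forall\mathcal S\subseteq[K];\\
&\text{[Server-side Privacy]} && \mathsf I(\mathbf d_{[K]};Q_{[K],[H]},C_{[H]},V)=0.
\end{aligned}$$

**Definition 1 (Resilient placement).** Let $\mathbf T\in[L]^K$ and $\mu_k=1-T_k/L$. A placement is *$\mathbf T$-resilient* if it admits a $\mathbf T$-delivery of some load. It has *overhead* $\Delta\ge0$ if $M_k\le\mu_kN+\Delta$ for all $k$.

Every $\mathbf T$-resilient placement has $M_k\ge\mu_kN$ (Lemma 3), so the overhead measures memory above the minimum.

**Objective.** Fix $\mathbf T$, and call $\mathbf J$ *admissible* if $T_k\le J_k\le L$ for all $k$. Let $R^*(\mathbf J,\Delta)$ be the infimum of the loads of $\mathbf J$-deliveries, over all file lengths and all $\mathbf T$-resilient placements with overhead $\Delta$. We seek $R^*(\mathbf J,\Delta)$ for $\Delta$ small compared with $N$.

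*Remark 1 (Comparison with [2]).* The conditions of [2] are the case $\mathbf T=\mathbf J=(L,\dots,L)$. The model there also lets a query depend on cached file symbols, although the schemes there never do so. We exclude this, as is usual in private information retrieval. Otherwise the users could upload their caches, and a server could learn the whole library.

## III. Line Parities and a Toy Example

### A. Line Parities

Let $f=\operatorname{lcm}(1,\dots,L)$, and let $\mathbb F$ be a finite extension of $\mathbb F_q$. A *line* is a sequence $x=(x(1),\dots,x(f))$ of row vectors in $\mathbb F^L$. The part of it held by server $h$ is $(x(i)\mathbf g_h)_{i\in[f]}$.

**Lemma 1.** If $\mathbb F$ is large enough, then for each $k$ there is a linear map $\Gamma_k:(\mathbb F^L)^f\to\mathbb F^{(L-T_k)f}$ with the following property. For every $\mathcal J\subseteq[H]$ with $T_k\le|\mathcal J|\le L$, a line $x$ is determined by $\Gamma_kx$ and
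$$\big\{x(i)\mathbf g_h:\ i\le fT_k/|\mathcal J|,\ h\in\mathcal J\big\}.\tag{1}$$

*Proof.* By the MDS property, (1) consists of $T_kf$ independent linear forms, so they can be completed to a basis. Hence the determinant of the $Lf\times Lf$ matrix formed by (1) and $\Gamma_k$ is a nonzero polynomial in the entries of $\Gamma_k$. The product of these polynomials over all $\mathcal J$ is nonzero at some point of a large enough field. ∎

An *array of depth $D$* is a map $U:[D]\times[f]^K\to\mathbb F^L$, with index $a=(a_0,a_1,\dots,a_K)$. A *$k$-line* of $U$ is obtained by varying $a_k$ and fixing the other coordinates. We write $\Gamma_k(U)$ for the list of parities $\Gamma_kx$ of all $k$-lines $x$ of $U$. It is linear in $U$, and its length is $\mu_k$ times that of $U$.

### B. A Toy Example

Let $(K,L,H)=(2,2,3)$, $q=2$ and $T_1=T_2=1$, and ignore security and privacy. Of each pair $(x,y)$ of packets, the three servers hold $x$, $y$ and $x+y$, respectively. Take
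$$\Gamma\big((x_1,y_1),(x_2,y_2)\big)=(x_1+y_2,\ x_2+y_1+y_2).$$
These two parities determine the line when combined with the two packets of any one server. They also determine it when combined with the first pair $(x_1,y_1)$.

*Placement Phase.* Split each file into four pairs $W_n(i,j)$, $i,j\in[2]$. User 1 caches $\Gamma(W_n(1,j),W_n(2,j))$ for all $n,j$. User 2 caches $\Gamma(W_n(i,1),W_n(i,2))$ for all $n,i$. The memory is $N/2$, and any one server suffices for decoding.

*Delivery Phase.* Let $J_1=J_2=2$, and let the demanded functions be $U_1$ and $U_2$. Each server sends its coded packet of the three pairs
$$U_1(1,1),\qquad U_2(1,1),\qquad U_1(1,2)+U_2(2,1).$$

*Performance.* User 1 obtains all three pairs from any two servers. It has not cached the interference $U_2(2,1)$, but it computes it from the overheard pair $U_2(1,1)$ and its parities. It then knows $U_1(1,1)$ and $U_1(1,2)$, and its parities give the rest of $U_1$. User 2 decodes symmetrically. The load is $9/8$, whereas serving the users separately costs $3/2$.

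## IV. Main Results

For an admissible $\mathbf J$, put $\theta_k=T_k/J_k$ and label the users so that $\theta_1\ge\dots\ge\theta_K$. Define
$$\pi_k=\theta_1\theta_2\cdots\theta_k,\qquad R(\mathbf J)=\frac HL\sum_{k=1}^K\pi_k.\tag{2}$$
In achievability statements, we omit terms that vanish as $B\to\infty$.

### A. One Placement for All Thresholds

**Theorem 1.** For every $(N,K,L,H)$ system and every $\mathbf T$, the following hold.

1. There is a $\mathbf T$-resilient placement with $M_k=\mu_k(N+K-1)+1$ that admits a $\mathbf J$-delivery of load $R(\mathbf J)$ for every admissible $\mathbf J$.
2. For each admissible $\mathbf J$, there is a $\mathbf T$-resilient placement with $M_k\le\mu_k(N+L-1)+1$ that admits a $\mathbf J$-delivery of load $R(\mathbf J)$.
3. If only correctness is required, then part 1 holds with $M_k=\mu_kN$ exactly, and the placement encodes the files separately.

Here a placement *encodes the files separately* if, for each value of $(V,P_{[K]})$, we have $Z_k=(Z_{k,1},\dots,Z_{k,N})$, where $Z_{k,n}$ is an arbitrary function of $W_n$.

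### B. Optimality

**Theorem 2.** Consider a $\mathbf T$-resilient placement with overhead $\Delta$, an admissible $\mathbf J$, and a $\mathbf J$-delivery of load $R$. The following bounds hold even if deliveries are only required to be correct, and only for single-file demands.

1. For every $m\in[K]$,
$$R\ge\frac HL\left[\sum_{k=1}^m\pi_k-m(m+1)\Big(\frac{1+L\Delta}{N}\Big)^{\frac1{m+1}}\right].\tag{3}$$
2. If $N\ge K$, $\Delta=0$ and the placement encodes the files separately, then $R\ge R(\mathbf J)$.
3. If $N\ge K$ and all $\theta_k$ equal $\theta$, then
$$R\ge\frac HL\cdot\frac{K\theta}{\theta+K(1-\theta)}\Big(1-\frac{L\Delta}{\lfloor N/K\rfloor}\Big).\tag{4}$$
For $\Delta=0$, the right side exceeds $R(\mathbf J)/1.3$.

Together, the two theorems determine the optimal load for large libraries.

**Theorem 3.** Fix $L$ and $H$, and let $L\le\Delta_N=o(N)$. For all $K$, $\mathbf T$ and admissible $\mathbf J$,
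$$\lim_{N\to\infty}R^*(\mathbf J,\Delta_N)=R(\mathbf J).$$
The convergence is uniform over all $(K,\mathbf T,\mathbf J)$ with $J_k>T_k$ for every $k$. In that case, $K$ may therefore grow arbitrarily with $N$.

*Remark 2 (The price of resilience).* Let all $T_k=T<L$ and all $J_k=L$, and put $\mu=1-T/L$. Then $R(\mathbf J)=\frac HL\sum_{k=1}^K(1-\mu)^k$, which is $H/L$ times the decentralized load [6]. If $t=K\mu$ is an integer, the MAN-PDA scheme of [2] has load $\frac HL\frac{K-t}{t+1}$, but it is not $\mathbf T$-resilient. The ratio of the two loads is less than $1+1/t$. Some loss is unavoidable: for $N\ge K$ and $\Delta=0$, (4) reads $R\ge\frac HL\frac{K-t}{t+1-\mu}$.

*Remark 3 (The single-server reduction is loose).* In the setting of Remark 2, apply the MAN placement to a generic invertible linear transform of each file. By the argument of Lemma 1, each cache and any $T$ servers then determine the library. A server holding the whole library can serve these caches at the MAN load. The loss in Remark 2 is therefore caused by separate encoding at the servers, and it is invisible to the reduction in [2, Lemma 1].

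*Remark 4 (Small libraries).* Part 2 of Theorem 2 fails without separate encoding. Take $N=K=L=H=2$, $T_k=1$, $J_k=2$ and single-file demands. Server 1 holds packets $x_{n,i}$ and server 2 holds packets $y_{n,i}$ of file $n$, for $i\in[3]$. With $k'=3-k$, user $k$ caches
$$x_{1,k}+y_{2,k},\quad x_{2,k}+y_{1,k},\quad x_{n,k'}+y_{n,3},\quad x_{n,3}+y_{n,k'}\qquad(n=1,2).$$
This placement is resilient with $\Delta=0$. For demanded files $(n_1,n_2)$, sending $x_{n_1,2},y_{n_1,2},x_{n_2,1},y_{n_2,1}$ serves both users. The load $2/3$ meets (4) and is below $R(\mathbf J)=3/4$.

### C. Rateless Delivery

**Theorem 4.** For the placement of Theorem 1, part 1, over a large enough $\mathbb F$, there are secure and private signals, not depending on $\mathbf J$, with the following property. If user $k$ hears any $J$ servers, where $T_k<J\le L$, then it decodes from the first
$$\frac{T_k}{J-T_k}\cdot\frac BL$$
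symbols of each of their signals.

For equal thresholds, stopping all servers at this point gives the load $R(\mathbf J)/(1-(T/J)^K)$.

## V. Proof of Theorem 1

Group the symbols of each subfile into elements of $\mathbb F$ by an $\mathbb F_q$-linear identification. The storage code and the demands keep their coefficients. We describe the scheme for subfiles of $F=f^{K+1}$ elements. Longer files are processed block by block, with the same queries and independent copies of $V$.

A file is then an array $W_n$ of depth $f$, and server $h$ holds $W_n(a)\mathbf g_h$ for all $a$.

Let $D=(L-1)f$, and let $E:\mathbb F^{[f]\times[f]}\to\mathbb F^{[D]\times[f]}$ be linear. For an array $U$ of depth $f$, let $E^{(k)}U$ be the array of depth $D$ obtained by applying $E$ to the coordinates $(a_0,a_k)$. This is done separately for each value of the other coordinates and for each of the $L$ components. Two properties follow from the definition.

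- **(P1)** All symbols $(E^{(k)}U)(a)\mathbf g_h$ can be computed from the symbols $U(a)\mathbf g_h$.
- **(P2)** For $j\ne k$, each $k$-line of $E^{(j)}U$ is a linear combination of $k$-lines of $U$. Hence $\Gamma_k(E^{(j)}U)$ can be computed from $\Gamma_k(U)$.

If $J_k>T_k$, put $\rho_k=T_k/(J_k-T_k)=\theta_k/(1-\theta_k)\le L-1$. Both $\rho_kf$ and $\theta_kf$ are integers. The sets
$$\mathcal D_k=[\rho_kf]\times[\theta_kf+1:f]\qquad\text{and}\qquad[f]\times[\theta_kf]$$
both have $\theta_kf^2$ elements. Fix a bijection $\sigma_k$ from the first onto the second, and define
$$(E_ku)(b)=\begin{cases}u(\sigma_k(b)),&b\in\mathcal D_k,\\0,&\text{otherwise.}\end{cases}\tag{5}$$

**Lemma 2.** Let $|\mathcal J|=J_k>T_k$, and let $U$ and $U'$ be arrays of depths $f$ and $\rho_kf$. Both are determined by $\Gamma_k(U)$, $\Gamma_k(U')$ and the symbols
$$(E_k^{(k)}U+U')(a)\,\mathbf g_h,\qquad a_0\le\rho_kf,\ h\in\mathcal J.\tag{6}$$

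*Proof.* The array $E_k^{(k)}U$ vanishes wherever $a_k\le\theta_kf$. Thus (6) contains the symbols (1) of every $k$-line of $U'$, and Lemma 1 determines $U'$. Subtract $U'$ from (6). Since $\sigma_k$ is onto, what remains contains $U(a)\mathbf g_h$ for all $a$ with $a_k\le\theta_kf$ and all $h\in\mathcal J$. Lemma 1 now determines every $k$-line of $U$. ∎

We now prove part 1. The keys are superposed as in [2], [11].

**Placement Phase.** Let $V=(V_1,\dots,V_K)$ consist of independent uniform arrays of depth $f$. User $k$ draws $\mathbf p_k$ uniformly from $\mathbb F_q^N$ and caches
$$Z_k=\Big(\mathbf p_k,\ \ W_{\mathbf p_k}+V_k,\ \ \big(\Gamma_k(W_n)\big)_{n\in[N]},\ \ \big(\Gamma_k(V_j)\big)_{j\ne k}\Big).\tag{7}$$
This does not depend on $\mathbf J$.

**Delivery Phase.** User $k$ sends $\mathbf q_k=\mathbf d_k+\mathbf p_k$ to all servers. Let $1,\dots,K_0$ be the users with $\theta_k=1$. Define
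$$U_k=W_{\mathbf q_k}+V_k,\qquad Y=\sum_{k>K_0}E_k^{(k)}U_k.$$
The array $Y$ vanishes outside the set
$$\mathcal Y=\{a:(a_0,a_k)\in\mathcal D_k\text{ for some }k>K_0\}.$$
Server $h$ sends $\mathbf q_{[K]}$, all symbols $U_k(a)\mathbf g_h$ with $k\le K_0$, and the symbols $Y(a)\mathbf g_h$ with $a\in\mathcal Y$. It can compute them by (P1).

**Robust Correctness.** Since $U_k=W_{\mathbf d_k}+(W_{\mathbf p_k}+V_k)$, user $k$ knows $\Gamma_k(U_k)$, and it suffices to recover $U_k$. For $k\le K_0$, this follows from Lemma 1.

For $k>K_0$, the user computes $\Gamma_k(U_j)$ for all $j\ne k$ from (7) and $\mathbf q_j$. By (P2), it knows the parities of all $k$-lines of the interference
$$U'=\sum_{j>K_0,\ j\ne k}E_j^{(j)}U_j.$$
Lemma 2, applied to the part of $U'$ with $a_0\le\rho_kf$, gives $U_k$.

**Security.** The signals are functions of $(\mathbf q_{[K]},U_{[K]})$. The queries are independent of the files. Because of $V$, the arrays $U_{[K]}$ are uniform and independent of the queries and files. Hence $\mathsf I(W_{[N]};X_{[H]})=0$.

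**User-side Privacy.** Each $\mathbf p_k$ is a one-time pad for $\mathbf d_k$. Hence $\mathbf d_{[K]\setminus\mathcal S}$ is independent of
$$(W_{[N]},V,\mathbf p_{\mathcal S},\mathbf d_{\mathcal S},\mathbf q_{[K]\setminus\mathcal S}),$$
and this tuple determines $(Z_{\mathcal S},X_{[H]},\mathbf d_{\mathcal S},W_{[N]})$.

**Server-side Privacy.** For $\mathcal S=\emptyset$, the same tuple determines everything the servers know.

**Performance.** Apart from $\mathbf p_k$, the cache (7) has size $1+\mu_k(N+K-1)$ files. Each user $k\le K_0$ costs $F=\pi_kF$ symbols per server.

Classify the indices in $\mathcal Y$ by the least $k>K_0$ with $a_k>\theta_kf$. Since $\rho_k$ is nonincreasing in $k$, an index with this least $k$ lies in $\mathcal Y$ exactly when $a_0\le\rho_kf$. The class therefore has size
$$\rho_kf\cdot f^K(1-\theta_k)\prod_{K_0<j<k}\theta_j=\pi_kF.$$
Thus each server sends $F\sum_k\pi_k$ symbols besides the queries. A file has $LF$ symbols, so the load is $R(\mathbf J)$. The case $\mathbf J=\mathbf T$ shows that the placement is resilient. This proves part 1.

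For part 2, replace the last item of (7) by
$$\Gamma_k\Big(\sum_{j>K_0,\ j\ne k}E_j^{(j)}V_j\Big),$$
which has size at most $\mu_k(L-1)$ files. The $\mathbf J$-delivery used the replaced item only through this quantity, and the $\mathbf T$-delivery did not use it at all.

For part 3, set all $\mathbf p_k$ and $V_k$ to zero and cache only the $\Gamma_k(W_n)$. ∎

## VI. Optimality of the Scheme

### A. Local Tuples

Fix a value of $(V,P_{[K]})$ of positive probability. The files remain independent and uniform. Each cache is now a function of the files, and for given demands, $X_h$ is a function of $C_h$.

**Lemma 3.** We have $M_k\ge\mu_kN$, and $\mathsf I(Z_k;C_{\mathcal T})\le L\Delta$ whenever $|\mathcal T|=T_k$.

*Proof.* By resilience, every file is a function of $(Z_k,C_{\mathcal T})$. Hence
$$\mathsf H(Z_k\mid C_{\mathcal T})\ge\mathsf H(W_{[N]}\mid C_{\mathcal T})=(L-T_k)N=L\mu_kN.$$
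Both claims follow from $\mathsf H(Z_k)\le LM_k\le L\mu_kN+L\Delta$. ∎

A *local tuple* is a tuple $S=(S_1,\dots,S_H)$ in which $S_h$ is a function of $C_h$. Examples are the signals $X=X_{[H]}$ for given demands, and $\overline W_n=\overline W_{n,[H]}$. Local tuples are paired componentwise, and we call $(A,S)$ an *extension* of $A$. Define
$$\alpha(S)=\frac1H\sum_{h=1}^H\mathsf H(S_h),\qquad \beta_k(S)=\frac1{J_k}\,\mathbb E_{\mathcal J}\,\mathsf H(S_{\mathcal J}\mid Z_k),$$
where $\mathcal J$ is a uniformly chosen $J_k$-subset of $[H]$. Also let
$$\alpha(S\mid A)=\alpha(A,S)-\alpha(A)=\frac1H\sum_h\mathsf H(S_h\mid A_h).$$
The function $\alpha$ obeys the chain rule and does not increase under conditioning. With $r=LR/H$, the signals of the $\mathbf J$-delivery satisfy $\alpha(X)\le r$.

**Lemma 4.** For all local tuples $A$ and $S$, and every user $k$:

- **(a)** $\beta_k(A,S)-\beta_k(A)\le\alpha(S\mid A)$. In particular, $\beta_k(S)\le\alpha(S)$.
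- **(b)** $\beta_k(S)\ge\theta_k\big(\alpha(S)-L\Delta\big)$.
- **(c)** If $X$ is sent by the $\mathbf J$-delivery when user $k$ demands $W_n$, then $\beta_k(A,X,\overline W_n)=\beta_k(A,X)$.

*Proof.* For (a), average the inequality $\mathsf H(S_{\mathcal J}\mid A_{\mathcal J},Z_k)\le\sum_{h\in\mathcal J}\mathsf H(S_h\mid A_h)$ over $\mathcal J$.

For (b), let $\mathcal T\subseteq\mathcal J$ have size $T_k$. The $S_h$ with $h\in\mathcal T$ are independent, so Lemma 3 gives
$$\mathsf H(S_{\mathcal J}\mid Z_k)\ge\mathsf H(S_{\mathcal T})-\mathsf I(Z_k;C_{\mathcal T})\ge\sum_{h\in\mathcal T}\mathsf H(S_h)-L\Delta.$$
Averaging over $\mathcal T$ and $\mathcal J$ gives $J_k\beta_k(S)\ge T_k\alpha(S)-L\Delta$. This implies (b), since $T_k\ge1$.

Part (c) is robust correctness. ∎

### B. Stable Tuples

We would like to apply Lemma 4(b) to the users in turn, each time revealing the files demanded by the earlier users. The obstacle is that a cache coded across files need not stay independent of $T_k$ servers once some files are revealed. We therefore identify the side information under which a conditional form of (b) holds.

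**Definition 2.** Let $0\le\eta<1$. A local tuple $A$ is *$(k,\eta)$-stable* if, for every local tuple $S$,
$$\beta_k(A,S)-\beta_k(A)\ge(1-\eta)\theta_k\,\alpha(S\mid A).$$

**Lemma 5.** Let $n_1,\dots,n_m\in[N]$. Suppose that $A^k$ is $(k,\eta)$-stable for $k\in[m]$, and that $A^{k+1}$ extends $(A^k,\overline W_{n_k})$ for $k<m$. Then
$$r\ge\sum_{k=1}^m(1-\eta)^k\,\pi_k\,\alpha(\overline W_{n_k}\mid A^k).$$

*Proof.* Let $X$ be the signals for a demand vector in which each user $k\le m$ asks for $W_{n_k}$. Put $A^{m+1}=(A^m,\overline W_{n_m})$. By Lemma 4(a), Lemma 4(c), stability and conditioning, in this order,
$$\begin{aligned}
\alpha(X\mid A^k)&\ge\beta_k(A^k,X)-\beta_k(A^k)\\
&=\beta_k(A^k,X,\overline W_{n_k})-\beta_k(A^k)\\
&\ge(1-\eta)\theta_k\big[\alpha(\overline W_{n_k}\mid A^k)+\alpha(X\mid A^k,\overline W_{n_k})\big]\\
&\ge(1-\eta)\theta_k\big[\alpha(\overline W_{n_k}\mid A^k)+\alpha(X\mid A^{k+1})\big].
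\end{aligned}$$
Iterate, starting from $r\ge\alpha(X\mid A^1)$. ∎

The next lemma shows that any tuple can be made stable at a controlled cost in entropy. The argument is in the spirit of the entropy form of the regularity lemma [20].

**Lemma 6.** For $0<\eta<1$, every local tuple $A$ has a $(k,\eta)$-stable extension $A'$ with
$$\eta\,\theta_k\,\alpha(A')\le\alpha(A)+L\Delta.$$

*Proof.* Let $\Phi(S)=\beta_k(S)-(1-\eta)\theta_k\alpha(S)$. This depends only on the partitions that the $S_h$ induce on the finite alphabets of the $C_h$, so it takes finitely many values. Let $A'$ minimize $\Phi$ among the extensions of $A$.

For every local tuple $S$ we have $\Phi(A',S)\ge\Phi(A')$, which is the stability of $A'$. By Lemma 4(b), minimality and Lemma 4(a),
$$\eta\theta_k\alpha(A')-\theta_kL\Delta\le\Phi(A')\le\Phi(A)\le\beta_k(A)\le\alpha(A).\qquad∎$$

### C. Lower Bounds (Proof of Theorem 2)

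**Arbitrary Placement.** Let $c=1+L\Delta$ and $\eta=(c/N)^{1/(m+1)}$. If $\eta\ge1$, the right side of (3) is negative, so assume $\eta<1$.

We choose $A^1,n_1,A^2,n_2,\dots$ in turn. Obtain $A^1$ from the constant tuple by Lemma 6 for user 1. Given $A^k$, we have
$$\sum_{n=1}^N\alpha(\overline W_n\mid A^k)\ge\alpha(\overline W_1,\dots,\overline W_N\mid A^k)\ge N-\alpha(A^k).$$
We can therefore pick $n_k$ with
$$\alpha(\overline W_{n_k}\mid A^k)\ge1-\alpha(A^k)/N.\tag{8}$$
If $k<m$, obtain $A^{k+1}$ from $(A^k,\overline W_{n_k})$ by Lemma 6 for user $k+1$.

Put $\gamma_k=\pi_k\alpha(A^k)$. Lemma 6 gives $\eta\gamma_1\le c$ and
$$\eta\theta_{k+1}\alpha(A^{k+1})\le\alpha(A^k)+c.$$
Multiplying by $\pi_k\le1$ gives $\eta\gamma_{k+1}\le\gamma_k+c$. Hence $\gamma_k\le c\sum_{i=1}^k\eta^{-i}\le c\eta^{-k}/(1-\eta)$, and for $k\le m$,
$$(1-\eta)^k\gamma_k/N\le c\eta^{-m}/N=\eta.$$
By Lemma 5 and (8),
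$$r\ge\sum_{k=1}^m(1-\eta)^k\Big(\pi_k-\frac{\gamma_k}N\Big)\ge\sum_{k=1}^m(\pi_k-m\eta-\eta).$$
This is (3).

**Separately Encoded Files.** Let $\Delta=0$. We claim that $A=(\overline W_1,\dots,\overline W_{k-1})$ is $(k,0)$-stable. Let $\mathcal T\subseteq\mathcal J$ have size $T_k$.

Given $W_{[k-1]}$, the variables $Z_k$ and $C_{\mathcal T}$ reduce to $Z_{k,[k:N]}$ and $\overline W_{[k:N],\mathcal T}$. These are jointly independent of $W_{[k-1]}$, and they are independent of each other by Lemma 3. So, for every local tuple $S$,
$$\begin{aligned}
\mathsf H(S_{\mathcal J}\mid Z_k,A_{\mathcal J})&\ge\mathsf H(S_{\mathcal T}\mid Z_k,W_{[k-1]})\\
&=\mathsf H(S_{\mathcal T}\mid W_{[k-1]})=\sum_{h\in\mathcal T}\mathsf H(S_h\mid A_h).
\end{aligned}$$
The last step holds because $S_h$ is a function of $(A_h,\overline W_{[k:N],h})$, and the $\overline W_{[k:N],h}$ with $h\in\mathcal T$ are independent of each other and of $W_{[k-1]}$.

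Averaging over $\mathcal T$ and $\mathcal J$ proves the claim. Lemma 5 with $\eta=0$, $m=K$ and $n_k=k$ now gives $r\ge\sum_k\pi_k$.

**Equal Ratios.** Let $\nu=\lfloor N/K\rfloor$. Take $\nu$ demand vectors that together request $\nu K$ distinct files, and let $X$ collect all their signals. Then $\alpha(X)\le\nu r$. Let $S^k$ collect the tuples $\overline W_n$ of the $\nu$ files requested by user $k$. By Lemma 4,
$$\alpha(X)\ge\beta_k(X)=\beta_k(X,S^k)\ge\theta\big(\nu+\alpha(X\mid S^k)-L\Delta\big).\tag{9}$$
At each server, $S^1_h,\dots,S^K_h$ are independent, so $\sum_k\mathsf I(X_h;S_h^k)\le\mathsf H(X_h)$. Thus $\sum_k\alpha(X\mid S^k)\ge(K-1)\alpha(X)$. Summing (9) over $k$ gives
$$\big(\theta+K(1-\theta)\big)\,\alpha(X)\ge K\theta(\nu-L\Delta),$$
which proves (4).

Now let $\Delta=0$. For $\theta=1$, the right side of (4) equals $R(\mathbf J)$. For $\theta<1$, put $y=K(1-\theta)/\theta$, so that $\theta^K=(1+y/K)^{-K}\ge e^{-y}$. The ratio of $R(\mathbf J)$ to the right side of (4) is
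$$(1+1/y)(1-\theta^K)\le(1+1/y)(1-e^{-y}).$$
The last function tends to $1$ at $0$ and at $\infty$. Its critical points satisfy $(e^y-1-y)/y^2=1$. The left side is increasing, so there is one such point, and it exceeds $1.79$. The value there is $1+y/(1+y+y^2)<1.3$. ∎

### D. Large Libraries (Proof of Theorem 3)

The overhead in Theorem 1, part 2, is at most $1+(L-1)^2/L<L$. This leaves room for $\mathbf p_k$ when $B$ is large, so $R^*(\mathbf J,\Delta_N)\le R(\mathbf J)$. Since $\varepsilon_N=(1+L\Delta_N)/N\to0$, the limit follows from (3) with $m=K$.

If $J_k>T_k$ for all $k$, then $\pi_k\le(1-1/L)^k$. Fix any $m\ge1$ and apply (3) with $\min\{m,K\}$. Once $\varepsilon_N<1$, this gives
$$0\le R(\mathbf J)-R^*(\mathbf J,\Delta_N)\le\frac HL\Big[L(1-1/L)^{m+1}+m(m+1)\varepsilon_N^{1/(m+1)}\Big].$$
The right side does not involve $K$, $\mathbf T$ or $\mathbf J$. Let $N\to\infty$ and then $m\to\infty$. ∎

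## VII. Rateless Delivery (Proof of Theorem 4)

We replace the maps (5), which depend on $\mathbf J$, by generic ones.

Fix $k$ and a set $\mathcal J$ of $J$ servers with $T_k<J\le L$, and let $\rho=T_k/(J-T_k)$. Consider the vector space of pairs $(U,U')$ of arrays, of depths $f$ and $\rho f$, with $\Gamma_k(U)=0$ and $\Gamma_k(U')=0$. Call $E$ *good for $\mathcal J$* if the map
$$(U,U')\mapsto\big((E^{(k)}U+U')(a)\mathbf g_h:\ a_0\le\rho f,\ h\in\mathcal J\big)$$
is injective on this space. By linearity, this says that Lemma 2 holds with $E$ in place of $E_k$.

The entries of the matrix of this map are polynomials in the entries of $E$. The map (5) with $J_k=J$ is good for $\mathcal J$, so some maximal minor is a nonzero polynomial. There are finitely many sets $\mathcal J$. After enlarging $\mathbb F$, which preserves Lemma 1, one map $\widetilde E_k$ is therefore good for all of them.

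Keep the placement (7) and the queries, and put
$$Y=\sum_{k=1}^K\widetilde E_k^{(k)}U_k.$$
Server $h$ sends $\mathbf q_{[K]}$, followed by the symbols $Y(a)\mathbf g_h$ in increasing order of $a_0$.

Properties (P1) and (P2) hold for all linear maps. So user $k$ again knows the parities of $U_k$ and of the interference, and it decodes from the symbols with $a_0\le\rho f$. These make up $\rho$ subfiles per server, as claimed. The signals are still functions of $(\mathbf q_{[K]},U_{[K]})$, so the proofs of security and privacy are unchanged. ∎

## VIII. Numerical Results

Table I uses $(K,L,H)=(30,15,20)$ and equal thresholds $T=12$. Each user caches one fifth of the library, plus keys. The storage code alone tolerates five unreachable servers, and a resilient cache raises this to eight.

**Table I.** Load when each user reaches $J$ servers.

| Scheme or bound | $J=15$ | $J=14$ | $J=13$ | $J=12$ |
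|---|---|---|---|---|
| MAN-PDA [2], $t=6$ | 4.57 | fails | fails | fails |
| Parity caches, users served separately | 32.00 | 34.29 | 36.92 | 40.00 |
| Theorem 1 (optimal as $N\to\infty$) | 5.33 | 7.92 | 14.55 | 40.00 |
| Rateless delivery, Theorem 4 | 5.33 | 8.00 | 16.00 | – |
| Lower bound (4), $\Delta=0$, $N\ge30$ | 4.71 | 6.67 | 11.43 | 40.00 |

At $J=L$, tolerating three more failures raises the load by about $17\%$ over the MAN-PDA scheme. Parity caches without multicasting raise it sevenfold. At $J=T$ no multicast gain is left, but one additional server already reduces the load from $40$ to $14.55$.

## IX. Conclusion

A cache can replace missing MDS coded servers and keep most of its multicast gain, with security and both kinds of privacy. For large libraries, library-independent queries and memory within $o(N)$ of the minimum, the optimal load is the decentralized caching expression (2), with $T_k/J_k$ in the role of the uncached fraction. For fixed $K$, one placement attains it for all admissible thresholds.

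We have not determined the exact load for small $N$, for $J_k>L$, or for overhead proportional to $N$. The last case includes the exact tradeoff of the original RSP-LFR system. The subpacketization $Lf^{K+1}$ of the construction has not been optimized.
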